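# Learning the Facets of a Random Polytope Via Dual Cumulants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for hyperplane clustering in high dimensions typically need a dominant hyperplane, points spread over each entire hyperplane, or superpolynomial time. We study data that lie on bounded convex patches, namely the facets of a random polytope. Let $b_1,\dots,b_n\in\mathbb R^D$ be independent centered Gaussian vectors with a common unknown nonsingular covariance. Let $K$ be either $\{x:|b_i^\top x|\le1\ \forall i\}$ with $2D\le n\le D^A$, or $\{x:b_i^\top x\le1\ \forall i\}$ with $D^{1+a}\le n\le D^A$, where $a,A>0$ are fixed. We prove two results, each with probability tending to one as $D\to\infty$. From polynomially many noiseless points drawn from the cone measure on $\partial K$, linear algebra and polynomially many linear programs recover all facet hyperplanes exactly. From points drawn uniformly inside $K$, the polytope is learned to relative volume error $\varepsilon$ in time polynomial in $D$ and $1/\varepsilon$. The second result settles, for these random models, the question of efficiently learning a polytope with polynomially many facets. The method uses *dual cumulants*, the Taylor tensors of the Legendre transform of the cumulant generating function. We show that every facet normal is an approximate direct summand of one such tensor of bounded order.

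## 1. Introduction

**Hyperplane Clustering.** Given unlabeled points on several hyperplanes of $\mathbb R^D$, one wants to find the hyperplanes and label the points. Tsakiris and Vidal (2017) proved that Dual Principal Component Pursuit (DPCP) finds a hyperplane that sufficiently outweighs the others, provided every cluster is nearly uniform on the unit sphere of its hyperplane. Their application, the segmentation of indoor scenes, has a different geometry. A wall is a bounded patch, cut off by the neighboring walls, and no wall need dominate. The basic high-dimensional model of such data is the boundary of a convex polytope.

**Polytope Learning.** Shrinking each boundary point by a random factor fills the interior, so this model is tied to an older question: can a polytope be learned efficiently from uniform samples? Frieze, Jerrum and Kannan (1996) solved this for parallelepipeds, and Anderson, Goyal and Rademacher (2013) for simplices. For polynomially many facets, polynomially many samples suffice, and the difficulty is computational (Goyal and Rademacher, 2009). Both solved cases reduce to independent components. No such reduction is available when the facets far outnumber the dimensions.

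**Contributions.** We give a polynomial-time algorithm for Gaussian polytopes with at least $2D$ pairs of opposite facets, or with at least $D^{1+a}$ unpaired facets, up to any fixed polynomial number (Theorem 1). On noiseless boundary points drawn from the cone measure, it clusters exactly by means of linear programs, although all clusters have asymptotically the same weight.

The main ingredient is Theorem 2, which concerns an arbitrary log-concave distribution. A cut in a sufficiently random direction that removes an inverse-polynomial fraction of the mass leaves an isolated rank-one summand in a dual cumulant. A spectral filter finds this summand whatever the rest of the tensor is, and one linear program then recovers the facet.

The exponents in our bounds depend on $a$ and $A$ and are large. We report no experiments and make no claim about worst-case polytopes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $T(v^{\otimes h})$ for the contraction of $h$ indices of a symmetric tensor with $v$. A distribution is *isotropic* if it has mean $0$ and covariance $I$, and a body is isotropic if its uniform distribution is. The variable $Z$ is standard normal, with density $\varphi$ and monic Hermite polynomials $\mathrm{He}_k$.

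Throughout, $D$ is large, and constants may depend on the fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(D^{-B})$ for every fixed $B$. We write $U\prec U'$ if $|U|\le D^\gamma U'$ w.o.p. for every fixed $\gamma>0$, and $O_\prec(U')$ for a term whose norm is $\prec U'$.

**Paper Organization.** Earlier work is discussed in §2. The results are stated in §3 and the supporting theorems are proved in §4. The algorithm and the proof of Theorem 1 are in §5. The Appendix states the known results (F1)–(F6) that we use.

## 2. Prior Art

**RANSAC, ASC and DPCP.** RANSAC (Fischler and Bolles, 1981) needs about $D$ points from one cluster in a single draw, which for $n$ balanced clusters takes $n^{\Omega(D)}$ trials. Algebraic Subspace Clustering (Vidal, Ma and Sastry, 2005) fits a polynomial of degree $n$. DPCP minimizes $\|\mathcal X^\top b\|_1$ over unit vectors, where $\mathcal X$ is the data matrix. The general guarantees of Tsakiris and Vidal (2017) require in particular that the cluster sizes satisfy $N_1^2>\sum_{i>1}N_i^2$. Ding et al. (2021) refine the notion of dominance, still for well-distributed points.

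**Gaussian Mixtures.** For Gaussian points on hyperplanes, Chen, Li and Song (2020) and Diakonikolas and Kane (2020) obtain subexponential and quasi-polynomial dependence on $n$. Building on Diakonikolas and Kane (2025), Cao, Qi and Wang (2026) learn mixtures of linear regressions with standard Gaussian covariates in polynomial time. These methods use exact Gaussian identities. On a facet, the distribution is unknown and depends on all the other hyperplanes.

**Polytopes and Intersections of Halfspaces.** General convex bodies cannot be learned from polynomially many uniform samples (Goyal and Rademacher, 2009). Parallelepipeds were also treated by Nguyen and Regev (2006). With labeled Gaussian examples, intersections of $n$ halfspaces can be learned to constant error in time $D^{O(\log n)}$ (Klivans, O'Donnell and Servedio, 2008). Patel and Vempala (2026) give subexponential algorithms under a margin condition. We know of no earlier polynomial-time guarantee for learning random polytopes with $D^{1+a}$ or more facets from uniform samples.

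**Tensor Decomposition.** Overcomplete decomposition methods (Goyal, Vempala and Xiao, 2014; Ma, Shi and Steurer, 2016) assume that the whole tensor is close to a sum of rank-one terms. We borrow their random contractions, but make an assumption only about the term being sought.

**Sources of the Technique.** For a convex body, the Legendre transform that we use is the entropic barrier of Bubeck and Eldan (2015). The heuristic that such a transform splits into one-constraint terms underlies the TAP approximation (Plefka, 1982; Opper and Winther, 2001). Removing one constraint at a time is the cavity method (Talagrand, 2011). The approximate normality of random marginals goes back to Sudakov (1978) and Diaconis and Freedman (1984). Our second-moment computation is modeled on that for the symmetric perceptron (Aubin, Perkins and Zdeborová, 2019). Iterating a Poincaré inequality along Appell polynomials, as in Lemma 8, is also a known device.

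## 3. Theoretical Contributions

### 3.1 Data model and the main result

Fix $a\in(0,1]$ and $A\ge2$. Let $b_1,\dots,b_n$ be independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite and unknown, and let
$$K=\{x\in\mathbb R^D:\ b_i^\top x\in J\ \text{ for all }i\}.$$
We consider two cases.

- *Two-sided:* $J=[-1,1]$ and $2D\le n\le D^A$.
- *One-sided:* $J=(-\infty,1]$ and $D^{1+a}\le n\le D^A$.

Let $e_J\in\{1,2\}$ be the number of endpoints of $J$. A uniform point of $K$ factors as $x=sy$, where $y\in\partial K$, and $s^D$ is uniform on $[0,1]$ and independent of $y$. The law of $y$ is the *cone measure*. It is uniform on each facet $\mathcal F$, and gives $\mathcal F$ the weight $\mathrm{vol}(\mathrm{conv}(0,\mathcal F))/\mathrm{vol}(K)$. We count operations on real numbers.

**Theorem 1.** *There are a constant $C=C(a,A)$ and a randomized algorithm such that, in both cases, each of the following holds with probability $1-O(1/D)$ over $K$, the data and the algorithm.*

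1. *Given $D^{C}$ independent points from the cone measure, the algorithm returns exactly the facet hyperplanes of $K$ and labels every point correctly. It uses $\mathrm{poly}(D)$ operations and solves $\mathrm{poly}(D)$ linear programs of size $\mathrm{poly}(D)$.*
2. *Given $\varepsilon\in(0,1)$ and $(D/\varepsilon)^C$ independent uniform points of $K$, it uses $\mathrm{poly}(D/\varepsilon)$ operations and returns a list of halfspaces whose intersection $\hat K$ satisfies $\mathrm{vol}(K\triangle\hat K)\le\varepsilon\,\mathrm{vol}(K)$.*

Changing $\Sigma$ replaces $K$ by a linear image, and the algorithm starts by whitening the data. In the analysis we therefore take $\Sigma=I/D$.

### 3.2 Analysis of the continuous problem

We first suppose that the distribution is known exactly. For a log-concave random vector $X$, regard
$$L(\xi)=\log\mathbb E\,e^{\xi^\top(X-\mathbb EX)}$$
as a formal power series. Let $\Xi$ be the compositional inverse of $\nabla L$, and put
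$$\Gamma(m)=m^\top\Xi(m)-L(\Xi(m))=\sum_{q\ge2}\langle\Gamma_q,m^{\otimes q}\rangle .\tag{1}$$
Then $\nabla\Gamma=\Xi$. We call the symmetric tensors $\Gamma_q$ the *dual cumulants* of $X$. For isotropic $X$ they are polynomials in the moments of order at most $q$, computed in $D^{O(q)}$ operations by iterating $\Xi=m-(\nabla L-\mathrm{id})\circ\Xi$.

Define
$$p(t)=\mathbb P(Z\in tJ),\qquad \bar p(t)=1-p(t),\qquad \kappa(t)=\frac{tp'(t)}{p(t)}=\frac{e_J\,t\varphi(t)}{p(t)}.$$

**Theorem 2.** *Fix $c\in(0,1/2]$ and put $\eta=D^{-c}$. There are integers $h,Q$, depending only on $c$ and $A$, with the following property.*

*Let $X$ be any isotropic log-concave vector. Let $S\succeq0$ and $z\in\mathbb R^D$ satisfy*
$$\operatorname{tr}S=1,\qquad\|S\|_{\rm op}\le\eta^2,\qquad z^\top Sz\le\eta^2 .$$
*Let $t\ge1$ satisfy $\bar p(t)\ge D^{-A}$, and in the one-sided case also $\bar p(t)\le\eta$. Draw $b\sim N(0,S)$, condition $X$ on $b^\top(X+z)\in tJ$, and put the result in isotropic position. In these coordinates, let $\Gamma^*_q$ be its dual cumulants and $\nu$ the unit normal of the cut.*

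*Then there are an order $q\in[3h,Q]$, a number $\lambda$ with $D^{-A-1}\le|\lambda|\le D$, and a unit vector $v$ such that*
$$\|v-\nu\|\prec\eta,\qquad\big\|\Gamma^*_q(v^{\otimes h})-\lambda v^{\otimes(q-h)}\big\|\prec\eta|\lambda|.\tag{2}$$

The role of the Legendre transform is as follows. To leading order, the cut adds to $L$ a function of $b^\top\nabla L(\xi)$, which is an unknown nonlinear function of $\xi$. In the variable $m=\nabla L(\xi)$, this becomes a function of the linear form $b^\top m$.

We will apply Theorem 2 to the polytope with one constraint removed. The matrix $S$ is then the normalized covariance of that polytope, which must have no dominant direction. The next theorem guarantees this.

**Theorem 3.** *Let $c_0=\min(a,1/4)$ and $w=D^{-c_0/3}$, and let $t_*\ge1$ solve $n\kappa(t_*)=D$. W.o.p., $K$ is bounded, and its centroid $\bar x$ and covariance $V$ satisfy*
$$\operatorname{tr}V=(1+O(w))\,D/t_*^2,\qquad\|V\|_{\rm op}+\|\bar x\|^2=O(w)\operatorname{tr}V .$$
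*The same holds with $n-1$ in place of $n$.*

For the polytope we take $\eta=D^{-c_0/8}$, with the corresponding $h$ and $Q$.

**Theorem 4.** *Put $K$ in isotropic position. W.o.p. it has $e_Jn$ facets. Each facet $\mathcal F$, lying in $\{\nu^\top x=t_{\mathcal F}\}$ with outer unit normal $\nu$, has the following properties.*

1. *Its cone measure is $(1+o(1))/(e_Jn)$, and $1\le t_{\mathcal F}\le\log D$.*
2. *For every unit $u\perp\nu$, a uniform point $y\in\mathcal F$ has $u^\top y\ge1/12$ with probability at least $1/5$.*
3. *The conclusion of Theorem 2 holds for $\nu$ and the dual cumulants of $K$.*

### 3.3 Analysis of the discrete problem

Two steps turn these facts into an algorithm. The first extracts $v$ from (2), with no assumption on the rest of the tensor.

**Theorem 5.** *Fix $\gamma>0$ and $q\ge3h$, and put $\delta=D^{-\gamma}$ and $k=\lceil2h/\gamma\rceil+2$. Let $T$ be a symmetric tensor of order $q$ with*
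$$\|T(v^{\otimes h})-\lambda v^{\otimes(q-h)}\|\le\delta,\qquad\|v\|=1,\quad1\le|\lambda|\le2 .$$
*Independently draw tensors $g_1,\dots,g_k$ of order $q-2h$ with i.i.d. standard normal entries, and $\theta_1,\dots,\theta_k$ uniform on $[-1,1]$. Regard each $T(g_j)$ as a $D^h\times D^h$ matrix and form*
$$R=\prod_{j=1}^k\Big(I+\delta^{-1}\big(T(g_j)-\theta_jI\big)^2\Big)^{-1}.\tag{3}$$
*With probability at least $\frac12(\delta/10)^k$, the top left singular vector of $R$, reshaped to size $D\times D^{2h-1}$, is within $O(\sqrt\delta)$ of $\pm v$.*

The second step refines a rough normal $u$, given data points $x_j$, by solving
$$\max_\beta\ \beta^\top u\quad\text{s.t.}\quad\beta^\top x_j\le1\ \ \forall j,\qquad\|\beta\|_\infty\le2 .\tag{4}$$
For centrally symmetric data, and apart from the box constraint and a rescaling, this is one step of the DPCP linear programming recursion with $\ell_\infty$ in place of $\ell_1$.

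**Theorem 6.** *Let $\nu$ and $u$ be unit vectors, $1/2\le t\le\sqrt D$, $\|u-\nu\|\le1/(100t)$ and $r\ge0$. Suppose that $\nu^\top x_j\le t$ for all $j$. Suppose also that, for every unit $u'\perp\nu$, some $x_j$ is within distance $r$ of a point $y$ with $\nu^\top y=t$ and $u'^\top y\ge1/16$. Then every feasible point of (4) whose value is within $r$ of the optimum satisfies*
$$\|\beta-\nu/t\|\le144\sqrt D\,r.$$
*In particular, if $r=0$, then $\nu/t$ is the unique solution.*

## 4. Proofs

### 4.1 Preliminaries on power series

For a formal series $G=\sum_j\langle G_j,\xi^{\otimes j}\rangle$ with symmetric coefficients, put $\|G\|=\sum_{j\le Q'}\|G_j\|$. Every estimate below is claimed for every fixed truncation degree $Q'$, so the loss of a degree under differentiation is harmless. This norm is submultiplicative, and $\nabla$ increases it by at most a constant factor.

For a vector-valued series $\Phi$, put $\|\Phi\|_{\rm op}=\sup_{\|u\|=1}\|u^\top\Phi\|$. If $\Phi(0)=0$, then
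$$\|G\circ\Phi\|\le\|G\|\,(1+Q'\|\Phi\|_{\rm op})^{Q'}.\tag{5}$$
Indeed, the terms of $G\circ\Phi$ are symmetrizations of $(\Phi_{k_1}^\top\otimes\cdots\otimes\Phi_{k_j}^\top)G_j$, and operator norms multiply under tensor products.

Call a series $L$ *regular* if it starts in degree two, $\|\nabla L\|_{\rm op}\prec1$, and w.o.p. $\nabla^2L(0)\succeq I/5$. Formula (1) defines the transform of any such series.

**Lemma 7.** *Let $L$ and $L+\Delta$ be regular. For $s\in[0,1]$, let $\Xi^s$ and $\Gamma^s$ be the series associated with $L^s=L+s\Delta$. Then, uniformly in $s$,*
$$\|\Xi^s\|_{\rm op}\prec1,\qquad\|\Gamma^s\|\prec\sqrt D,\qquad\partial_s\Gamma^s=-\Delta\circ\Xi^s,\qquad\|\Gamma^s-\Gamma^0\|\prec\|\Delta\| .$$

*Proof.* Each $L^s$ is regular by convexity. Write $\nabla L^s=H\xi+\Psi(\xi)$, with $\Psi$ starting in degree two. Each iteration of $\Xi\mapsto H^{-1}(m-\Psi\circ\Xi)$ determines one more degree of $\Xi^s$, so (5) gives the first bound. The second follows because the $D$ partial derivatives of $\Gamma^s$ have norm $\prec1$. When (1) is differentiated in $s$, the terms containing $\partial_s\Xi^s$ cancel, since $\nabla L^s\circ\Xi^s=m$. This gives the third claim, and (5) gives the fourth. ∎

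**Lemma 8.** *Let $X$ be isotropic and log-concave, and let $M(\xi)=\mathbb Ee^{\xi^\top X}$. Uniformly over functions $W$,*
$$\big\|\mathbb E[W(X)e^{\xi^\top X}]/M(\xi)\big\|\prec(\mathbb EW^2)^{1/2}.\tag{6}$$
*In particular, $L=\log M$ is regular.*

*Proof.* Write $e^{\xi^\top x}/M(\xi)=\sum_j\langle P_j(x),\xi^{\otimes j}\rangle$. Then $P_0=1$ and $\mathbb EP_j(X)=0$ for $j\ge1$. For symmetric $T$ we have $\partial_{x_k}\langle P_j,T\rangle=\langle P_{j-1},T(e_k)\rangle$. Since $\sum_k\|T(e_k)\|^2=\|T\|^2$, the Poincaré inequality (F1) and induction give
$$\mathbb E\langle P_j(X),T\rangle^2\le(C\log D)^j\|T\|^2.\tag{7}$$
Cauchy–Schwarz now yields (6). Taking $W=u^\top X$ bounds $\|u^\top\nabla L\|$. ∎

### 4.2 Proof of Theorem 2

Let $M,L,\Gamma$ be the series of $X$ before the cut. They do not depend on $b$. Put $\partial_b=b^\top\nabla$ and $\tau=\partial_bL$.

**Lemma 9.** *We have $\|\tau\|\prec1$, $\|\partial_b^2L-1\|\prec\eta$ and $\|\nabla^2\tau(0)\|_{\rm op}\prec\eta$. For every deterministic symmetric tensor $T$ of fixed order at least $j$, we have $\|T(b^{\otimes j})\|\prec\eta^{j/2}\|T\|$.*

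*Proof.* Take $S=\mathrm{diag}(s_k)$, and note that $\|S\|\le\eta$. By (F2), an $L^2$ bound on a polynomial in $b$ implies the corresponding $\prec$ bound. Thus $\|b\|\prec1$, and hence $\|\tau\|\prec1$.

Decompose $T(b^{\otimes j})$ into Wiener chaoses. The term in which $l$ pairs of indices are contracted with $S$ has $L^2$ norm at most
$$C\|S\|^l\|S\|_{\rm op}^{(j-2l)/2}\|T\|\le C\eta^{j-l}\|T\|.$$
Since $l\le j/2$, the last claim follows.

Next,
$$\mathbb E_b\,\partial_b^2L=\mathbb E[X^\top SX\,e^{\xi^\top X}]/M-(\nabla L)^\top S\,\nabla L .$$
The variable $X^\top SX$ has mean $1$ and, by (F1), variance $O(\eta^2\log D)$. So the first term is $1+O_\prec(\eta)$ by (6). The second is $O_\prec(\|S\|)$ by (5). The mean square of $\|\partial_b^2L-\mathbb E_b\partial_b^2L\|$ is at most
$$C\sum_{k,l}s_ks_l\|\partial_k\partial_lL\|^2\le C'\eta^2\sum_ks_k\|\nabla\partial_kL\|^2\prec\eta^2 .$$

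Finally, $\nabla^2\tau(0)=\sum_k\sqrt{s_k}\,Z_kH_k$, where the $Z_k$ are independent standard normals and $H_k=\nabla^2\partial_kL(0)$. For unit $u$, symmetry of the third derivative gives $\sum_k\|H_ku\|^2=\|\nabla^2\partial_uL(0)\|^2\prec1$. Hence $\|\sum_ks_kH_k^2\|_{\rm op}\prec\eta^2$, and (F4) applies. ∎

The next lemma is a central limit theorem under formal exponential tilts. Its error is relative to the probability of the set, which is what allows very shallow cuts.

**Lemma 10.** *Let $I\subset\mathbb R$ be a deterministic Borel set. Put $p_I=\mathbb P(Z\in I)$ and $d_k=\mathbb E[\mathbf 1_I(Z)\mathrm{He}_k(Z)]$. For every fixed $B$,*
$$\mathbb E_X\big[\mathbf 1_I(b^\top(X+z))\,e^{\xi^\top X}\big]/M=\sum_k\frac{d_k\tau^k}{k!}+O_\prec(\eta p_I+D^{-B}).$$
*The sum is the Taylor series of $x\mapsto\mathbb P(Z+x\in I)$ evaluated at $\tau$.*

*Proof.* Put $Y=X+z$ and $\sigma^2=Y^\top SY$, and let $Y'=X'+z$ be an independent copy. The hypotheses and (F1) give
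$$\mathbb E(\sigma^2-1)^2=O(\eta^2\log D),\qquad\mathbb E(Y^\top SY')^2=O(\eta^2).$$
By (F2), the event $\mathcal G=\{|\sigma-1|\le\eta\log^5D\}$ holds w.o.p. By (6), we may insert its indicator in the expectation.

For fixed $X$, the variable $b^\top Y/\sigma$ is standard normal. Fix $k_0\ge Q'$ and expand
$$\mathbf 1_I(b^\top Y)=\sum_{k\le k_0}\frac{d_k(\sigma)}{k!}\mathrm{He}_k(b^\top Y/\sigma)+\mathcal R(X,b),\qquad d_k(\sigma)=\int_I\mathrm{He}_k\Big(\frac y\sigma\Big)\varphi\Big(\frac y\sigma\Big)\frac{dy}\sigma .$$
When $X$ and $X'$ both satisfy $\mathcal G$, Mehler's formula gives $|\mathbb E_b\mathcal R(X,b)\mathcal R(X',b)|\le|2Y^\top SY'|^{k_0+1}$. By Cauchy–Schwarz, (7) and (F2),
$$\mathbb E_b\big\|\mathbb E_X[\mathbf 1_{\mathcal G}\,\mathcal R\,P_j(X)]\big\|^2\le\mathbb E\big[\|P_j(X)\|\,\|P_j(X')\|\,|2Y^\top SY'|^{k_0+1}\big]\prec D^j\eta^{k_0+1}.$$
Given $B$ and any inverse-polynomial failure probability, Markov's inequality bounds the contribution of $\mathcal R$ by $D^{-B}$ once the constant $k_0$ is large enough.

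Now let $k\le k_0$. Splitting the integral at $|y|=\log D$ shows that, on $\mathcal G$,
$$|d_k|\prec p_I+D^{-B},\qquad|d_k(\sigma)-d_k|\prec\eta p_I+D^{-B}.$$
Also $|b^\top z|\prec\eta$, and each fixed moment of $b^\top X$ over $X$ is $\prec1$. Therefore $\mathbf 1_{\mathcal G}\mathrm{He}_k(b^\top Y/\sigma)-\mathrm{He}_k(b^\top X)$ has $L^2(X)$ norm $\prec\eta$. By (6), we may replace the $k$-th term by $d_k\mathrm{He}_k(b^\top X)/k!$ within the allowed error.

It remains to evaluate these terms. As a formal series in $(s,\xi)$,
$$\sum_k\frac{s^k}{k!}\frac{\mathbb E_X[\mathrm{He}_k(b^\top X)e^{\xi^\top X}]}{M}=e^{L(\xi+sb)-L(\xi)-s^2/2}=\exp\Big(s\tau+\sum_{j\ge2}\frac{s^j}{j!}\partial_b^{j-2}(\partial_b^2L-1)\Big).$$
By Lemma 9, the coefficient of $s^k/k!$ is $\tau^k+O_\prec(\eta)$. ∎

We now prove the theorem in four steps. Write $\bar p=\bar p(t)$, and note that $t=O(\sqrt{\log D})$.

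*Step 1: the cumulants after the cut.* Define
$$f(x)=\log\frac{\mathbb P(Z+x\in tJ)}{p(t)},\qquad\alpha=f'(0),\qquad\vartheta=1+f''(0).$$
The Taylor coefficients of $f$ are $\prec\bar p$. The number $\vartheta$ is the variance of $Z$ given $Z\in tJ$, and lies in $[1/4,1]$. In the two-sided case $\alpha=0$, so in both cases $|\alpha|\prec\eta$.

Apply Lemma 10 to the complement of $tJ$, subtract from $1$, and take logarithms. The conditioned vector has mean $\alpha b+O_\prec(\eta)$, and its centered cumulant series is
$$\tilde L=L+\Delta+O_\prec(\bar p\eta),\qquad\Delta=f(\tau)-\alpha\,b^\top\xi,\qquad\|\Delta\|\prec\bar p.\tag{8}$$
The constant term of $\partial_b^2L$ is $\|b\|^2$, so $\|b\|=1+O_\prec(\eta)$. The new covariance therefore satisfies
$$\tilde V=I+(\vartheta-1)bb^\top+O_\prec(\eta),\qquad\tilde V^{\pm1/2}b=\vartheta^{\pm1/2}b+O_\prec(\eta).\tag{9}$$
In particular, $\tilde L$ and $L+\Delta$ are regular. By Lemma 7, their transforms $\tilde\Gamma$ and $\Gamma^1$ differ by $O_\prec(\bar p\eta)$.

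*Step 2: the Legendre transform.* Let $G_s(x)=x+s(f'(x)-\alpha)$. Since $G_s'(0)\ge1/4$, its inverse series $\chi_s$ has coefficients $\prec1$. By Lemma 9,
$$\partial_bL^s=\tau+s\big(f'(\tau)\,\partial_b^2L-\alpha\|b\|^2\big)=G_s(\tau)+O_\prec(\bar p\eta).$$
Compose with $\Xi^s$, using (5). The left side becomes $b^\top m$, so
$$\tau\circ\Xi^s=\chi_s(b^\top m)+O_\prec(\bar p\eta).$$
Lemma 7 gives
$$\partial_s\Gamma^s=-f(\tau\circ\Xi^s)+\alpha\,\partial_b\Gamma^s,\qquad\|\alpha\,\partial_b(\Gamma^s-\Gamma)\|\prec\eta\bar p.$$
Integrating over $s$, we obtain
$$\tilde\Gamma=\Gamma+\alpha\,\partial_b\Gamma+\psi(b^\top m)+O_\prec(\bar p\eta),\qquad\psi(x)=-\int_0^1f(\chi_s(x))\,ds=\sum_q\psi_qx^q.\tag{10}$$

Choose an even integer $h\ge2+2(A+1)/c$. Since $\Gamma$ does not depend on $b$, Lemma 9 shows that the first two terms of (10), contracted with $b^{\otimes h}$, have norm $\prec\sqrt D\,\eta^{h/2}\le\bar p\eta$. Hence, for every fixed $q\ge3h$,
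$$\tilde\Gamma_q(b^{\otimes h})=\psi_q\,b^{\otimes(q-h)}+O_\prec(\bar p\eta).\tag{11}$$

*Step 3: a coefficient that does not vanish.* As $t\to\infty$, the coefficients of $f$ and of $\chi_s(x)-x$ are $O(\bar p\,t^{O(1)})$. So, for the even order $q=3h$,
$$\psi_q=e_J\,\varphi(t)\,\mathrm{He}_{q-1}(t)/q!+O(\bar p^2t^{O(1)}).$$
Thus $|\psi_{3h}|\ge\bar p$ whenever $t$ exceeds some constant $t_0$. This covers the one-sided case, in which $t\to\infty$.

In the two-sided case, let $t\in[1,t_0]$. By the identity for $\partial_s\Gamma^s$ in one variable, $x^2/2+\psi$ is the transform of $x^2/2+f$. Its derivative is therefore $\chi_1$. If $\psi_q=0$ for all $q\ge3h$, then $\chi_1$ is a polynomial, and by analyticity $\chi_1(G_1(x))=x$ for all real $x$. This is impossible, because $G_1(x)$ is the mean of a distribution on $[-t,t]$ and so is bounded.

Each $\psi_q$ is continuous in $t$. By compactness, there are constants $Q$ and $c'>0$ such that, for every admissible $t$, some $q\in[3h,Q]$ has $|\psi_q|\ge c'\bar p$.

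*Step 4: whitening.* After centering and applying $\tilde V^{-1/2}$, the transform is $\Gamma^*(m)=\tilde\Gamma(\tilde V^{1/2}m)$, and $\nu$ is parallel to $\tilde V^{1/2}b$. Let $v$ be the unit vector parallel to $\tilde V^{-1/2}b$. Then (9) and (11) give (2) with $\lambda=\psi_q\vartheta^{q/2}$. ∎

### 4.3 Proof of Theorem 3

The argument applies equally to $n$ and $n-1$. For $x\ne0$ put $t(x)=\sqrt D/\|x\|$, so that $\mathbb P(b_i^\top x\in J)=p(t(x))$. We have
$$\frac{d\log\kappa}{d\log t}=1-t^2-\kappa,$$
so $\kappa$ decreases on $[1,\infty)$.

In the two-sided case, $K$ is bounded almost surely. Moreover $\kappa$ decreases on all of $(0,\infty)$, because $1/\kappa=\int_0^1e^{t^2(1-y^2)/2}dy$. Since $\kappa(1.3)>0.55$, we have $t_*>1.3$.

In the one-sided case $t_*\to\infty$. By (F5), w.o.p. every unit vector $u$ satisfies $\sqrt D\,b_i^\top u>1$ for some $i$. So $K$ is bounded, and only points with $t(x)\ge1$ need be considered.

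In both cases $t_*^2=O(\log D)$. Put $\Lambda=D^{1-c_0}$, and call $\{x:|\log(t(x)/t_*)|\le w\}$ the *shell*.

*Step 1: two points.* Expand
$$\mathbf 1_{tJ}/p(t)=1+\sum_{k\ge1}c_k(t)\,\mathrm{He}_k/\sqrt{k!},\qquad\sum_{k\ge1}c_k^2=\bar p/p.$$
The ratio $\bar p/(p\kappa)=\mathbb P(Z>t)/(t\varphi(t))$ is decreasing and is below $0.435$ at $t=1.3$. Hence $n\bar p/p\le0.44D$ on the shell.

In the two-sided case $c_1=0$. In the one-sided case $|c_1|=\kappa/t$, so $nc_1^2\le\Lambda$ on the shell. For points $x,x'$ of the shell whose angle has cosine $\rho$, Mehler's formula now gives
$$\frac{\mathbb P(b_i^\top x\in J,\ b_i^\top x'\in J)}{p(t(x))\,p(t(x'))}\le1+\frac{\Lambda+0.44D\rho^2}{n}.\tag{12}$$
For independent uniform directions, $\mathbb E\rho^{2k}\le D^{-k}\mathbb EZ^{2k}$, and therefore
$$\mathbb E\,e^{0.48D\rho^2}\le5.\tag{13}$$

*Step 2: a lower bound on the volume.* Let $W_k$ be the fraction of the sphere $\{t(x)=t_*\}$ that satisfies the first $k$ constraints, divided by $p(t_*)^k$. Put $\ell_k=-\log W_k$. Let $\langle\cdot\rangle_k$ denote the average over independent uniform points of this part of the sphere.

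By (12), (13) and Markov's inequality, w.o.p. $W_k^2\langle e^{0.04D\rho^2}\rangle_k\le e^{2\Lambda}$ for all $k\le n$. Jensen's inequality then gives
$$D\langle\rho^2\rangle_k\le50(\Lambda+\ell_k).\tag{14}$$
Stop at the first $k$ for which (14) fails or $\ell_k>25e^{23}\Lambda$. Before that time, write $W_{k+1}/W_k=1+\zeta_k$. Then $|\zeta_k|\le1$, and its conditional mean is zero. By (12) and (14), its conditional variance is at most $23(\Lambda+\ell_k^+)/n$.

We claim that $\zeta_k\ge-1/2$ w.o.p. Choose a $10$-Lipschitz function $\omega\le\mathbf 1_{t_*J}$ with $\mathbb E\omega(Z)\ge p(t_*)-0.05$. With $\hat x=x/\|x\|$, the function $g\mapsto\langle\omega(g^\top\hat x)\rangle_k$ has Lipschitz constant at most
$$10\,\|\langle\hat x\hat x^\top\rangle_k\|_{\rm op}^{1/2}\le10\langle\rho^2\rangle_k^{1/4}=O(D^{-c_0/4}).$$
By (F4), its value at $g=\sqrt D\,b_{k+1}$ is w.o.p. at least $p(t_*)/2$. This proves the claim.

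Consequently $\ell_{k+1}-\ell_k\le-\zeta_k+\zeta_k^2$. The martingale part of the stopped sum of these bounds has bounded increments and predictable variation $O(\Lambda)$. By (F6), it stays below $\Lambda$ w.o.p. Thus, up to and including the stopping time,
$$\ell_k\le24\Lambda+\frac{23}{n}\sum_{j<k}\ell_j^+ .$$
Gronwall's inequality gives $\ell_k\le24e^{23}\Lambda$, so w.o.p. the process never stops.

Let $v_*$ be $p(t_*)^n$ times the volume of the ball of radius $\sqrt D/t_*$. Since $K$ is convex and contains $0$, we conclude that w.o.p.
$$\mathrm{vol}(K)\ge W_nv_*\ge v_*e^{-O(\Lambda)}.\tag{15}$$

*Step 3: typical pairs.* In the coordinate $y=\log(t(x)/t_*)$, the expected volume of $K$ has density $Dv_*e^{H(y)}$, where
$$H(y)=-Dy+n\log\frac{p(t_*e^y)}{p(t_*)}.$$
Here $H(0)=H'(0)=0$, and $H$ is concave on the relevant range. For $|y|\le w$ we have $H''=n\kappa(1-t^2-\kappa)\le-D/2$. So the expected volume outside the shell, within that range, is at most $Dv_*e^{-Dw^2/4}$.

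By (12) and (13), the expected volume of the set of pairs in $K\times K$ that lie in the shell and have $|\rho|>w$ is at most $(Dv_*)^2e^{\Lambda-0.04Dw^2}$.

Now $\Lambda=o(Dw^2)$. By Markov's inequality and (15), w.o.p. two independent uniform points $x,x'$ of $K$ lie in the shell and have $|\rho|\le w$, except with probability $e^{-Dw^2/100}$. By (F2), the exceptional event contributes negligibly to fixed moments. Therefore
$$\mathbb E\|x\|^2=(1+O(w))D/t_*^2,\qquad\|\mathbb Exx^\top\|^2=\mathbb E(x^\top x')^2=O(w^2)D^2/t_*^4 .$$
Since $\mathbb Exx^\top=V+\bar x\bar x^\top$, the theorem follows. ∎

### 4.4 Proof of Theorem 4

Fix $i$. Condition on the other $n-1$ constraints, and assume that their polytope satisfies Theorem 3, with centroid $\bar x$ and covariance $V$. For a uniform point $x$ of that polytope, put
$$X=V^{-1/2}(x-\bar x),\quad z=V^{-1/2}\bar x,\quad t=\sqrt{D/\operatorname{tr}V},\quad b=t\,V^{1/2}b_i,\quad S=V/\operatorname{tr}V .$$
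Then $b\sim N(0,S)$, and the $i$-th constraint reads $b^\top Y\in tJ$ with $Y=X+z$.

Theorem 3 gives the conditions on $S$ and $z$ in Theorem 2, and also $t=(1+O(w))t_*$. Hence $\kappa(t)=(1+o(1))D/n$. The Mills ratio bounds give $p\kappa/(1+t^2)\le\bar p\le\kappa$, so the conditions on $t$ hold as well. Theorem 2 now gives part 3.

Let $\mathcal F$ be the section $\{b^\top Y=t\}$. In the two-sided case, the opposite facet is handled by symmetry. Let $\phi$ be the density of $b^\top Y$, and put
$$I_-=[t(1-D^{-2}),\,t],\qquad I_+=[t,\,t(1+D^{-2})].$$
By the constant term in Lemma 10, the averages of $\phi$ over $I_-$ and $I_+$ are both $(1+o(1))\varphi(t)$. As $\phi$ is log-concave, $\phi(t)\ge(1-o(1))\varphi(t)$.

The layer $\{b^\top Y\in I_-\}$ contains the set $\{sy:y\in\mathcal F,\ 1-D^{-2}\le s\le1\}$, whose probability is $(1-o(1))\phi(t)tD^{-2}$. It follows that $\phi(t)=(1+o(1))\varphi(t)$, and that this set fills a $1-o(1)$ fraction of the layer. In particular, $\mathcal F$ is a facet of $K$, with cone measure
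$$\frac{t\phi(t)}{D\,\mathbb P_X(b^\top Y\in tJ)}=(1+o(1))\frac{\kappa(t)}{e_JD}=\frac{1+o(1)}{e_Jn}.$$
By (9), $t_{\mathcal F}=O(t)$, and by (F3), $t_{\mathcal F}\ge1$. This proves part 1.

By Lemma 10, the logarithm of the moment generating series of $X$ conditioned on the layer is
$$L+t\tau-\tau^2/2+O_\prec(\eta).$$
So the conditional mean is $tb+O_\prec(\eta)$. By Lemma 9, the conditional covariance is $I-bb^\top+o(1)$ in operator norm.

For unit $u\perp b$, the variable $u^\top X$ on the layer is thus log-concave, with mean $o(1)$ and variance $1+o(1)$. By (F3), it exceeds $1/10$ with probability at least $1/4$. Radial projection maps the conical part of the layer to the uniform distribution on $\mathcal F$, and by (F3) it moves points by $O(1/D)$. Hence $u^\top X\ge1/11$ on at least one fifth of $\mathcal F$.

Finally, pass to the isotropic coordinates of $K$. By (9), a unit functional orthogonal to $\nu$ takes the form
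$$(1+o(1))\,u^\top X+O_\prec(\eta)\,b^\top X+o(1)$$
for some unit $u\perp b$. On $\mathcal F$ we have $|b^\top X|\prec1$, so part 2 follows. A union bound over $i$ completes the proof. ∎

### 4.5 Proof of Theorem 5

Put $y=v^{\otimes h}$ and $y_0=v^{\otimes(q-2h)}$, and view $T$ as a tensor with three slots, of orders $q-2h$, $h$ and $h$. Contracting $T-\lambda v^{\otimes q}$ with $y_0$ in the first slot, or with $y$ in either other slot, gives norm at most $\delta$. Hence
$$T=\lambda\,y_0\otimes y\otimes y+T'+E,\qquad\|E\|\le\sqrt3\,\delta,$$
where $T'$ is the projection of $T$ onto $y_0^\perp\otimes y^\perp\otimes y^\perp$.

Write $g_j=Z_jy_0+g_j^\perp$, and let $\omega(x)=(1+x^2/\delta)^{-1}$. If $E$ is dropped, (3) becomes
$$R^\circ=\Big(\prod_j\omega(\lambda Z_j-\theta_j)\Big)yy^\top+R',$$
where $R'$ is the restriction of $\prod_j\omega(T'(g_j^\perp)-\theta_jI)$ to $y^\perp$.

For every symmetric matrix $H$, we have $\mathbb E_\theta\,\omega(H-\theta I)^2\preceq\frac12\big(\int\omega^2\big)I\preceq\sqrt\delta\,I$. Averaging over one $\theta_j$ at a time gives
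$$\mathbb E\|R'\|^2\le D^h\delta^{k/2}\le\delta .$$
Also $\mathbb E\|E(g_j^\perp)\|\le\sqrt3\,\delta$. So, with probability at least $1/2$,
$$\|R'\|\le2\sqrt\delta,\qquad\sum_j\|E(g_j^\perp)\|\le8k\delta .$$

The $Z_j$ are independent of all the $g_j^\perp$ and $\theta_j$. Conditionally on those variables, $|\lambda Z_j-\theta_j|\le\delta$ holds for all $j$ with probability at least $(\delta/10)^k$. On both events together, $\|R^\circ-yy^\top\|=O(\sqrt\delta)$ and $\sum_j\|E(g_j)\|=O(\delta)$.

The map $H\mapsto\omega(H)$ on symmetric matrices is $\delta^{-1/2}$-Lipschitz in Frobenius norm, and its values are contractions. Thus $\|R-R^\circ\|=O(\sqrt\delta)$. The reshaped $R$ is therefore within $O(\sqrt\delta)$ of the rank-one matrix $v\,(v^{\otimes(2h-1)})^\top$, which proves the claim. ∎

### 4.6 Proof of Theorem 6

The point $\nu/t$ is feasible. Put $d=\beta-\nu/t$ and $z=tu/(\nu^\top u)$, and let the subscript $\perp$ denote projection onto $\nu^\perp$. Then $\nu^\top z=t$ and $\|z_\perp\|\le1/32$. Near-optimality gives $d^\top z\ge-2tr$.

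Take the point $y$ provided by the hypothesis for $u'=d_\perp/\|d_\perp\|$, or for any $u'$ if $d_\perp=0$. Feasibility and $\|\beta\|\le2\sqrt D$ give
$$2\sqrt D\,r\ \ge\ d^\top y\ =\ d^\top z+d_\perp^\top(y-z)\ \ge\ d^\top z+\|d_\perp\|/32 .$$
Hence $\|d_\perp\|\le128\sqrt D\,r$ and $|d^\top z|\le2\sqrt D\,r$. Finally,
$$t\,|d^\top\nu|\le|d^\top z|+\|d_\perp\|/32\le6\sqrt D\,r.$$
Since $t\ge1/2$, the bound follows. ∎

## 5. Algorithmic Contributions

### 5.1 Facet learning via dual cumulants

Put $\delta=\sqrt\eta$ and take $k$ as in Theorem 5. Let $r=0$ for boundary data and $r=\varepsilon/D^3$ for interior data. The algorithm uses independent batches of points.

**Algorithm 1.**

1. Take a first batch. For boundary data, multiply each of its points by an independent factor $s$ with $s^D$ uniform on $[0,1]$.
2. Center and whiten this batch using a Cholesky factorization, and express all data in the resulting coordinates. Compute the empirical dual cumulants $\hat\Gamma_q$ for $q\le Q$.
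3. For each $q\in[3h,Q]$ and each integer $j$ with $|j|\le(A+2)\log_2D$, run $\lceil D(10/\delta)^k\rceil$ independent trials of (3) with $T=2^j\hat\Gamma_q$. Collect the singular vectors, with both signs, in a list $\mathcal U$.
4. For each $u\in\mathcal U$, solve (4) on a second batch to accuracy $r$, obtaining a feasible $\beta_u$.
5. For interior data, return $\hat K=\bigcap_u\{x:\beta_u^\top x\le1\}$. For boundary data, keep the distinct hyperplanes $\{\beta_u^\top x=1\}$ that contain a point of a third batch of $n^2$ points, and label each data point by the hyperplane containing it.

The list $\mathcal U$ has polynomial size. Singular vectors are needed only to inverse-polynomial accuracy. For $r>0$, the ellipsoid method performs step 4 in polynomially many operations, since the feasible set is bounded and, by (F3), contains the ball of radius $1/(2D)$ about $0$.

### 5.2 Proof of Theorem 1

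Assume the conclusions of Theorem 4.

*Rough normals.* Fix a large constant $B$. By Chebyshev's inequality, a first batch of polynomial size estimates all moments of order at most $Q$, in isotropic position, to within $D^{-B}$, with probability at least $1-1/D$. The working coordinates then differ from an isotropic position by an affine map within $O(D^{1-B})$ of the identity.

Dual cumulants are polynomials of bounded degree in the whitened moments, with polynomially many terms. So $\|\hat\Gamma_q-\Gamma_q\|\le D^{-A-3}$ when $B$ is large. Parts 1 and 2 of Theorem 4 persist in the working coordinates, with $1/2\le t_{\mathcal F}\le2\log D$ and with $1/16$ in place of $1/12$.

By part 3, for each facet some pair $(q,j)$ satisfies the hypothesis of Theorem 5. Hence w.o.p. every facet normal is within $O(\sqrt\delta)$ of a member of $\mathcal U$. This is less than $1/(100\,t_{\mathcal F})$.

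*Refinement.* In the original coordinates, write the points of the second batch as $sy$, with $s=1$ for boundary data. Fix a facet $\mathcal F$, and consider the points with $y\in\mathcal F$ and $s\ge1-r/(3D)$. A point qualifies with probability at least $1/(3n)$ for boundary data, and at least $r/(9nD)$ for interior data. So a batch of polynomial size contains $D^2$ such points w.o.p.

Their projections $y$ are independent and uniform on $\mathcal F$. By (F3), each point is within $r$ of its projection in the working coordinates. Part 2 of Theorem 4 and (F5) now give the hypothesis of Theorem 6. Thus, w.o.p., every facet has some $u\in\mathcal U$ with
$$\|\beta_u-\nu/t_{\mathcal F}\|\le144\sqrt D\,r.\tag{16}$$

*Boundary data.* Here $r=0$, so every facet hyperplane is found exactly. Each one contains a point of the third batch w.o.p. Any other hyperplane has cone measure zero, and is discarded almost surely. Almost surely, each data point lies on exactly one facet hyperplane. This proves part 1.

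*Interior data.* In the working coordinates, let $\|x\|_K=\max_{\mathcal F}\nu^\top x/t_{\mathcal F}$ be the gauge of $K$. By (F3), $\|x\|\le2D\|x\|_K$. For $x\in\hat K$, inequality (16) therefore gives
$$\|x\|_K\le1+288D^{3/2}r\,\|x\|_K.$$
So $\hat K\subset(1+\varepsilon/(4D))K$, and $\mathrm{vol}(\hat K\setminus K)\le\frac\varepsilon2\mathrm{vol}(K)$.

Conversely, each returned halfspace contains the entire second batch. If that batch has at least $(2D|\mathcal U|/\varepsilon)^2$ points, then by (F5) each halfspace w.o.p. excludes at most an $\varepsilon/(2|\mathcal U|)$ fraction of $K$. Hence $\mathrm{vol}(K\setminus\hat K)\le\frac\varepsilon2\mathrm{vol}(K)$. This proves part 2. ∎

## 6. Conclusions

In the two Gaussian models of §3.1, moments of bounded order locate every facet once they are converted to dual cumulants. This gives exact hyperplane clustering for balanced clusters supported on convex patches, and polynomial-time learning of the polytope from interior points.

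Theorem 2 allows any log-concave distribution, so other random models can be approached by proving an analogue of Theorem 3. We have not treated noisy points, other weightings of the facets, small random perturbations of a worst-case polytope, or one-sided polytopes with $D^{1+o(1)}$ facets.

## Appendix. Known results used in the proofs

**(F1)** If $X\in\mathbb R^D$ is isotropic and log-concave and $D\ge2$, then $\mathrm{Var}\,G(X)\le C\log D\ \mathbb E\|\nabla G(X)\|^2$ for smooth $G$ (Klartag, 2023).

**(F2)** For log-concave $X$, a polynomial $G$ of degree $d$, and $k\ge2$, we have $(\mathbb E|G|^k)^{1/k}\le(Ck)^d\,\mathbb E|G|$ (Carbery and Wright, 2001). Also, $(\mathbb E\|X\|^k)^{1/k}$ is at most $Ck$ times the $2/3$-quantile of $\|X\|$ (Borell, 1974).

**(F3)** An isotropic convex body contains the unit ball and lies in the ball of radius $D+1$ (Kannan, Lovász and Simonovits, 1995). An isotropic log-concave variable on $\mathbb R$ has density at most $1$, and is nonnegative with probability at least $1/e$ (Lovász and Vempala, 2007).

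**(F4)** A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by $s$ with probability at most $2e^{-s^2/2}$. For symmetric $D\times D$ matrices $H_k$ and independent standard normals $Z_k$, the probability that $\|\sum_kZ_kH_k\|_{\rm op}\ge s\,\|\sum_kH_k^2\|_{\rm op}^{1/2}$ is at most $2De^{-s^2/2}$ (Tropp, 2012).

**(F5)** Draw $N\ge8/\gamma$ independent points from any distribution on $\mathbb R^D$. With probability at least $1-2(2N+1)^{D+1}2^{-\gamma N/2}$, every halfspace of probability at least $\gamma$ contains one of them (Blumer et al., 1989).

**(F6)** A martingale started at $0$, with increments at most $C$ and predictable variation at most $\sigma^2$, ever exceeds $s$ with probability at most $\exp(-s^2/(2\sigma^2+2Cs))$ (Freedman, 1975).
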